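\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Indeterminacy of Dynamic User Equilibrium with Elastic Demands on a Kinematic Wave Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks whether {\it dynamic user equilibrium} with elastic demand (E-DUE) is determinate for generic data, as it is when travelers have finitely many options. In continuous time it is not. We study an acyclic network with twenty links and five origin-destination pairs, each with a single path, under the kinematic wave model with triangular fundamental diagrams, priority merges and first-in-first-out diverges. We start from any Lipschitz schedule penalty that meets the usual slope condition and grows strictly and without bound on both sides of the desired arrival time. We then find an open set of link parameters, merge priorities and nearby penalties on which the equilibrium pairs (demand vector, cost vector) fill an open subset of $\R^{10}$. In this set of data, four merges give nearly full right of way to one approach. Every continuous inverse demand function whose graph meets the open subset has an open set of equilibrium demands. For a second open set of data, one origin-destination pair has every point of an arbitrarily large prescribed square as an equilibrium demand and cost. The proofs are constructive.

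\medskip

\noindent \textbf{Keywords:} \textit{dynamic user equilibrium; elastic demand; indeterminacy; supply curve; link transmission model}
\end{abstract}

\section{Introduction}

This paper studies how much the continuous-time {\it dynamic user equilibrium} (DUE) model of \cite{Friesz1993} predicts. \cite{HFY} and \cite{HFSL} formulate its elastic demand version (E-DUE) as a variational inequality and address existence. Their unknown has an infinite-dimensional part, the departure rates, and a finite-dimensional part, the numbers of trips. We ask whether the equilibrium conditions determine even the finite-dimensional part, up to finitely many possibilities and for typical data.

\subsection{Introductory remarks on determinacy}

Let $Q$ be the vector of trips made by the origin-destination (OD) pairs, and let $v$ be the vector of their costs. The network and the travelers' schedule preferences define a {\it supply relation} $\Sigma$, the set of pairs $(Q,v)$ that occur in some DUE. Given an inverse demand function $\Theta$, the elastic equilibria correspond to the points where the graph of $\Theta$ meets $\Sigma$. There are three properties one may hope for:
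\begin{enumerate}
\item existence, meaning that the intersection is nonempty;
\item uniqueness, meaning that it is a single point; and
\item generic determinacy, meaning that its points are isolated except for special data.
\end{enumerate}
When uniqueness fails, item 3 is the usual substitute \citep{Debreu}. It says that a continuum of equilibria is a coincidence, which a small change in the data removes. Isolated equilibria are also the premise of sensitivity analysis \citep{TF}, and so of the toll and network design methods built on it. Item 3 is plausible because each used path and departure time contributes one unknown, its flow, and one equation, its cost. With finitely many options this count can be made into a proof; see Proposition \ref{finite}.

\subsection{Some history of uniqueness and multiplicity}

For the bottleneck of \cite{Vickrey}, \cite{ADL} show that $\Sigma$ is an ordinary upward-sloping supply curve. Uniqueness theorems for one bottleneck are given by \cite{Daganzo85} and \cite{Lindsey}. \cite{BH} prove uniqueness on one kinematic wave road, and \cite{BHM} study the generic structure of that equilibrium. In point-queue networks with one OD pair and a given constant inflow, equilibrium travel times are unique \citep{CCL, OSV}.

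On general networks the delay operator is not monotone \citep{MS}, and \cite{Iryo} exhibits multiple equilibrium travel times in a route choice model. \cite{Daganzo98} shows how sensitive route choice can be to queue spillovers. \cite{LD} analyze departure time choice at a merge, and \cite{SL} compute elastic equilibria in the cell transmission model. To our knowledge, no earlier traffic model has been shown to have a continuum of equilibrium demands or costs that survives all small changes in the network and the preferences.

\cite{Milchtaich} proves generic uniqueness for a class of static crowding games. Economic models with infinitely many unknowns, on the other hand, can be robustly indeterminate. The best known case is the overlapping generations model \citep{KL}; see also \cite{MasColell}. Those models suggested the question studied here.

\subsection{Main results}

We show that generic determinacy fails for a standard network loading model. It is the kinematic wave model with triangular fundamental diagrams \citep{Newell}, in link transmission form \citep{YLI, HEF}, with the merge and diverge rules of \cite{Daganzo95}. All of our results use one network, which has twenty links, five OD pairs and no route choice. The schedule penalty may be any function that vanishes for on-time arrival and satisfies {\bf (F1)} and {\bf (F2)} below. The usual piecewise linear penalty is one example.

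Theorem \ref{thick} gives an open set of data on which $\Sigma$ contains a fixed open subset of $\R^{10}$. Every capacity, travel time, wave speed and merge priority may be perturbed. So may the penalty of each OD pair separately, in the uniform sense on bounded intervals and within the same class. On this set of data the supply curve is replaced by a region of full dimension. If the graph of a continuous $\Theta$ meets the region, the equilibrium demands fill an open subset of $\R^5$. For suitable fixed demands, the equilibrium costs do. For piecewise linear penalties, small Lipschitz time-dependent tolls do not remove the indeterminacy (Corollary \ref{tolls}).

Theorem \ref{square} shows that the effect can be arbitrarily large. For every $n\geq2$ there is an open set of data on which one OD pair can have any demand in $[1/n,n]$ at any cost in $[1/n,n]$. If the other four pairs have nearly perfectly elastic demand at suitable cost levels, every point of this pair's demand curve in that square belongs to an E-DUE.

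The mechanism is as follows. One stream of travelers has right of way at a merge, so it displaces other traffic without being delayed. The displacement is passed from stream to stream. It ends as the flow to a narrow off-ramp, whose queue holds up the first stream. One of the intermediate streams arrives late and times its departures in anticipation of a shrinking queue, and this stretches the pattern in time. As a result, the departures in a {\it proper subinterval} of the first stream's peak control its cost over the {\it whole} peak. They can be chosen to equalize that cost, which leaves the remaining departures free.

We build each stream from its curve of constant cost, as in \cite{Vickrey}. It is classical that the solutions of a functional equation with a stretched argument may depend on an arbitrary function \citep{KCG}. Our contribution is to show that the traffic equilibrium conditions produce such an equation on an open set of data.

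\subsection{Organization}

Section \ref{secbackground} defines the model and reviews the finite-dimensional case. Section \ref{secring} introduces the network and constructs a family of equilibria on it. Sections \ref{secthick} and \ref{secsquare} prove the two main theorems. Two lemmas on queues and on the network loading are deferred to the Appendix.

\section{Notation and essential background}\label{secbackground}

\subsection{Dynamic user equilibrium and the supply relation}

Departures take place in a bounded interval $[t_0,t_f]$. Let $\mathcal W$ be the set of OD pairs and $\mathcal P_i$ the set of all paths of pair $i$. Path $p$ has departure rate $h_p\in L^2_+[t_0,t_f]$ and travel time $D_p(t,h)$. Its effective delay is
\begin{equation}\label{cost}
\Psi_p(t,h)~=~D_p(t,h)+f_i\big(t+D_p(t,h)-T_A\big)\qquad p\in\mathcal P_i
\end{equation}
where $T_A$ is the desired arrival time and $f_i$ is the schedule penalty of pair $i$. Fix a constant $L>1$. We denote by $\mathcal F_L$ the set of functions $f:\R\to[0,\infty)$ with the following two properties.

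\medskip
\noindent{\bf (F1).} The difference quotients of $s\mapsto s+f(s)$ lie in $[1/L,\,L]$.

\medskip
\noindent{\bf (F2).} The zero set of $f$ is a point or a compact interval. The function is strictly decreasing to the left of this set, strictly increasing to the right, and unbounded on both sides.
\medskip

The lower bound in {\bf (F1)} is assumption (A1) of \cite{HFY}. The penalty $\max\{-\beta s,\gamma s\}$ with $0<\beta<1$ and $\gamma>0$ belongs to $\mathcal F_L$ for large $L$. We give $\mathcal F_L$ the topology of uniform convergence on bounded intervals. Changing $\beta$ or $\gamma$, shifting one pair's desired arrival time, and rounding off the kink are all small perturbations in this topology.

\begin{definition}\label{eqdef}
{\bf (Equilibrium and supply relation)} A vector $h$ of departure rates is an equilibrium with demand $Q$ and cost $v$ if, for every $i\in\mathcal W$, we have $\sum_{p\in\mathcal P_i}\int_{t_0}^{t_f}h_p\,dt=Q_i$ and
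$$
\Psi_p(t,h)~\geq~v_i,\qquad h_p(t)>0~\Longrightarrow~\Psi_p(t,h)=v_i
$$
for all $p\in\mathcal P_i$ and almost every $t\in[t_0,t_f]$. The supply relation $\Sigma$ is the set of pairs $(Q,v)$ for which such an $h$ exists. Given an inverse demand function $\Theta$, an E-DUE is an equilibrium with $v=\Theta[Q]$.
\end{definition}

When all pairs have the same penalty, this is the E-DUE of \cite{HFY}.

\subsection{Dynamic network loading}\label{secdnl}

Link $a$ has capacity $C_a$, free-flow time $\tau_a$ and backward wave time $\sigma_a$. With a triangular fundamental diagram it can store $C_a(\tau_a+\sigma_a)$ vehicles. A {\it loading} of $h$ consists of cumulative entry and exit counts $U_a$ and $V_a$, which vanish up to time $t_0$ and have Lipschitz constant $C_a$. They are sums of nondecreasing path counts $U_a^p$ and $V_a^p$, which are conserved at the nodes. They satisfy
\begin{equation}\label{ltm}
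V_a(t)~\leq~U_a(t-\tau_a),\qquad U_a(t)~\leq~V_a(t-\sigma_a)+C_a(\tau_a+\sigma_a)
\end{equation}
The link {\it has a queue} when the first inequality is strict. Its sending flow $S_a(t)$ is $C_a$ in that case and $U_a'(t-\tau_a)$ otherwise. Its receiving flow $R_a(t)$ is $C_a$ when the second inequality is strict and $V_a'(t-\sigma_a)$ otherwise. We require $V_a'\leq S_a$ and $U_a'\leq R_a$, together with the following rules. Statements about rates are understood almost everywhere.
\begin{itemize}
\item[(i)] {\it First-in-first-out (FIFO).} If $V_a(t)=U_a(t')$, then $V_a^p(t)=U_a^p(t')$ for every $p$.
\item[(ii)] {\it Merge.} The two incoming links have priority shares $\pi$ and $1-\pi$. If $V_a'<S_a$ for an incoming link $a$, then the outgoing link takes its full receiving flow, and $a$ provides at least its share of that flow.
\item[(iii)] {\it Diverge.} If $V_a'<S_a$ for the incoming link $a$, then at least one outgoing link takes its full receiving flow.
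\item[(iv)] {\it Origin and destination.} Departing vehicles join a point queue served at the receiving flow of the first link. A link that ends at a destination has $V_a'=S_a$.
\end{itemize}
Rules (ii) and (iii) are those of \cite{Daganzo95}, written as complementarity conditions. A traveler who enters link $a$ at time $t$ leaves it at the first $t'\geq t+\tau_a$ with $V_a(t')\geq U_a(t)$. Composing these maps, after any wait at the origin, gives $D_p$. We will prove that each departure pattern we construct has exactly one loading, so its effective delays are unambiguous.

\subsection{Review of determinacy with finitely many options}

Suppose for the moment that there are only $N$ options in total, each a path together with a departure slot. The following standard argument is the benchmark for our results.

\begin{proposition}\label{finite}
{\bf (Generic determinacy in finite dimensions)} Let the cost map $\Psi:\R_+^N\to\R^N$ and the inverse demand $\Theta$ be locally Lipschitz. For almost every toll vector $\theta\in\R^N$, the problem with costs $\Psi+\theta$ has finitely many elastic equilibria in each bounded set.
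\end{proposition}

\begin{proof}
Let $\Phi_j(h)$ be the cost of option $j$ minus the inverse demand of its OD pair. An equilibrium is a solution of $0\leq h\perp\Phi(h)+\theta\geq0$. With $z=h-\Phi(h)-\theta$, this says that $h=z^+$ and $\Phi(z^+)+z-z^+=-\theta$. The left side is a locally Lipschitz map of $\R^N$ into itself. By the area formula \citep{EG}, almost every value has finitely many preimages in each ball.
\end{proof}

\section{A ring network and a family of equilibria}\label{secring}

\subsection{The network}

There are five OD pairs $i=0,\ldots,4$ and five {\it sites} $k=1,\ldots,5$. A site consists of a merge, a shared link and a diverge, in that order. Site $k$ is used by pairs $k-1$ and $k$, counted modulo 5. Each pair has three links of its own: an entry link from its origin to its first site, a middle link to its second site, and an exit link to its destination. The middle links, labeled by their pairs, join the sites as follows:
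\begin{equation}\label{ring}
5~\xleftarrow{~0~}~1~\xrightarrow{~1~}~2~\xleftarrow{~2~}~3~\xrightarrow{~3~}~4~\xrightarrow{~4~}~5
\end{equation}
We call this network of twenty links the {\it ring}. The graph \eqref{ring} has no directed cycle and at most one directed path between any two sites. Hence each OD pair has exactly one path, and we index paths by $i$.

Five links are called {\it narrow}. They are the shared links of sites $1,\ldots,4$, with capacities $c_1,\ldots,c_4$, and the exit link of pair 4, with capacity $\nu$. The last of these is the {\it ramp}. The other fifteen links are {\it wide}. Let $\pi_k$ be the priority share of pair $k-1$ at site $k$, and put
$$
\eps~=~c_2-c_1,\qquad \eps'~=~c_4-c_3
$$
The {\it data} of the ring are all of its physical and behavioral parameters:
$$
d~=~\big((C_a,\tau_a,\sigma_a)_a,\,(\pi_k)_k,\,(f_i)_i\big)~\in~\mathcal D~\doteq~\R_{++}^{60}\times(0,1)^5\times\mathcal F_L^5
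$$
We give $\mathcal D$ the product topology and write $\Sigma(d)$ for the supply relation.

It is convenient to remove the free-flow times by a change of clock. Consider a point on path $i$ whose free-flow time to the destination is $\rho$. At clock time $t$, the {\it local time} of pair $i$ at that point is
$$
s~=~t+\rho-T_A-\omega_i
$$
Thus a traveler's local time advances only in a queue. We set $\omega_0=0$ and fix $\omega_1,\omega_2,\omega_4,\omega_3$, in this order, so that the two local times agree at sites $1,2,5,4$. At site 3 the local time of pair 3 then exceeds that of pair 2 by some real constant $\Omega$. The $\omega_i$ and $\Omega$ are linear functions of the $\tau_a$. Let $\lambda_i$ be the free-flow time of path $i$. By \eqref{cost}, a traveler of pair $i$ who departs at local time $s$ and arrives at local time $s'$ has cost
\begin{equation}\label{localcost}
\lambda_i+s'-s+f_i(s'+\omega_i)
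\end{equation}

Our examples are perturbations of a {\it reference geometry} with three positive parameters $(\tau,\kappa,\Omega)$. The exit links of pairs 1 and 2 have free-flow time $\tau+\kappa$. The exit link of pair 3 and the middle link of pair 2 have $3\tau$. The middle link of pair 3 has $\tau+\Omega$, and all other links have $\tau$. Adding up along the paths shows that the offset at site 3 is indeed $\Omega$, and that
\begin{equation}\label{reference}
\omega_1=\omega_2=\kappa,\qquad\omega_3=\omega_4=0,\qquad\lambda_0=5\tau
\end{equation}

\subsection{Peaks and regular data}

Fix data $d$ and a cost vector $v$ with $u_i\doteq v_i-\lambda_i>0$ for all $i$. Define
\begin{equation}\label{phidef}
I_i~=~\{s:~f_i(s+\omega_i)<u_i\},\qquad \varphi_i(s)~=~s-\big(u_i-f_i(s+\omega_i)\big)^+
\end{equation}
We call $I_i$ the {\it peak} of pair $i$. A traveler who arrives at $s\in I_i$ has cost $v_i$ exactly when she departs at $\varphi_i(s)$. By {\bf (F1)}, $\varphi_i$ is an increasing bijection of $\R$ with slopes in $[1/L,L]$. It lies strictly below the identity on $I_i$ and equals the identity elsewhere, so it maps $I_i$ onto itself. Bi-Lipschitz maps preserve null sets, and we use the chain rule for them freely.

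By {\bf (F2)}, $I_i$ is a bounded open interval whose endpoints move strictly outward as $u_i$ grows. The endpoints are continuous in $(d,v)$. Indeed, $f_i(\cdot+\omega_i)-u_i$ is negative just inside an endpoint and positive just outside, and both signs persist under small perturbations.

The map that carries time around the ring is
$$
G(s)~=~\varphi_2(s)+\Omega
$$
We use it to define six intervals,
$$
K_i=I_i\quad(i=0,1,2),\qquad K_3=G^{-1}(I_3),\qquad K_4=G^{-1}(I_4),\qquad K_5=G^{-1}(I_0)
$$
and we write $r_i$ for the right endpoint of $K_i$. Since $G$ depends continuously on $(d,v)$ and has slopes at least $1/L$, the endpoints of all the $K_i$ are continuous in $(d,v)$. The notation $A\Subset B$ means that the closure of $A$ lies in $B$, and $|A|$ denotes length.

\begin{definition}\label{regular}
{\bf (Regular pair)} Given a horizon $[t_0,t_f]$ and a constant $M$, the pair $(d,v)$ is regular if all $u_i>0$ and the following hold.
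\begin{itemize}
\item[\bf (R1)] $K_5\Subset K_4\Subset K_3\Subset K_2\Subset K_1$ and $K_5\Subset K_0$.
\item[\bf (R2)] $I_i+T_A+\omega_i-\lambda_i\Subset(t_0,t_f)$ for every $i$.
\item[\bf (R3)] $L\eps+\eps'<\nu/(2L)$, and
$$
L^2\nu<M<\pi_1c_1,\qquad c_1<\pi_2c_2,\qquad L(M+\eps)<\pi_3c_3,\qquad c_3<\pi_4c_4
$$
\item[\bf (R4)] Every wide link has $C_a>\Lambda$ and $C_a\tau_a>\Lambda(t_f-t_0)$, where $\Lambda\doteq2L\max\{c_2,c_4\}$.
\end{itemize}
\end{definition}

Note that {\bf (R3)} implies $\eps>0$ and $\eps'>0$. All the conditions are strict inequalities between continuous functions of $(d,v)$, so the regular pairs form an open set.

\begin{remark}\label{complete}
Only {\bf (R1)} is difficult to arrange, and it involves only $v$, the free-flow times and the penalties. Once these are given, along with any $\nu>0$ and $M>L^2\nu$, the other parameters can be chosen in turn. Take a long horizon around $T_A$, then small $\eps,\eps'>0$, then $c_1>M$ and $c_3>L(M+\eps)$, then $\pi_1,\ldots,\pi_4$ close to 1, and finally large capacities for the wide links. The $\sigma_a$ and $\pi_5$ are arbitrary. Priority shares proportional to the incoming capacities can also be accommodated, by widening the links that have right of way.
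\end{remark}

\subsection{Construction of equilibria}\label{secconstruct}

Let $(d,v)$ be regular. We prescribe the departure rate $x$ of pair 0 in local time. On the {\it core} $K_5$ we set
\begin{equation}\label{core}
x(s)~=~G'(s)\big(\nu\,\psi(G(s))-\eps'\big)-\eps,\qquad\hbox{where}\quad\psi\doteq(\varphi_0^{-1})'
\end{equation}
On the {\it flank} $F\doteq(r_5,r_0)$ we set $x=\xi$, where $\xi:F\to[0,M]$ is an arbitrary measurable function. Elsewhere $x=0$. By {\bf (R1)}, the flank is nonempty and $x$ vanishes outside $I_0$.

Both $G'$ and $\psi$ take values in $[1/L,L]$. By {\bf (R3)} we have $\nu\psi-\eps'>L\eps$, so $0\leq x\leq L^2\nu$ on the core and $0\leq x\leq M$ everywhere. Since $G(K_5)=I_0$ and $\varphi_0(I_0)=I_0$, the number of departures in the core is
\begin{equation}\label{coremass}
m^\circ~\doteq~\int_{K_5}x~=~(\nu-\eps')|I_0|-\eps|K_5|
\end{equation}

Each of the other four pairs is to use, throughout its peak, all the capacity left to it by the preceding pair. Accordingly we define
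\begin{equation}\label{ydef}
\begin{aligned}
y_1&=(c_1-x)\mathbf 1_{I_1},&\qquad y_2&=(c_2-y_1)\mathbf 1_{I_2},&\qquad z&=(y_2/G')\circ G^{-1},\\
y_3&=(c_3-z)\mathbf 1_{I_3},& y_4&=(c_4-y_3)\mathbf 1_{I_4},& Y_i(s)&=\int_{-\infty}^s y_i
\end{aligned}
\end{equation}
Here $y_i$ will be the rate at which pair $i$ passes the merge of site $i$. The function $z$ will be the rate at which pair 2 passes site 3, which it does before queueing at site 2. By {\bf (R1)} we have $I_2\subset I_1$ and $I_4\subset I_3$, so
\begin{equation}\label{y24}
y_2~=~(\eps+x)\mathbf 1_{I_2},\qquad y_4~=~(\eps'+z)\mathbf 1_{I_4}
\end{equation}
In particular $0\leq z\leq L(M+\eps)$ and $0\leq y_i\leq c_i$. Since $K_4\subset I_2$, we obtain the key identity
\begin{equation}\label{key}
y_4(G(s))~=~\eps'+\frac{\eps+x(s)}{G'(s)}\qquad s\in K_4
\end{equation}
Up to a small term, the flow toward the ramp is a stretched copy of $x$.

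Let $Z$ and $T$ be the cumulative output and the exit time function of a queue with cumulative input $Y_4$ and service rate $\nu$. By Lemma \ref{queue} of the Appendix,
\begin{equation}\label{Tdef}
T(s)~=~s+\frac1\nu\max_{r\leq s}\int_r^s(y_4-\nu)
\end{equation}

\begin{lemma}\label{ramp}
{\bf (The ramp queue)} Let $\mu=\int_F\xi$.
\begin{itemize}
\item[(a)] $y_4=\nu\psi$ on $I_0$, and $T=\varphi_0^{-1}$ on $(-\infty,r_0]$.
\item[(b)] $T(s)\leq s+\mu/\nu$ for $s\geq r_0$, and $T(s)=s$ for $s\geq G(r_0)+2\mu/\nu$.
\item[(c)] If $\xi\leq\nu/(2L)$, then $T=\varphi_0^{-1}$ on all of $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{core} and \eqref{key}. Outside $I_0$, identity \eqref{key} and {\bf (R3)} give
\begin{equation}\label{outside}
y_4~\leq~\nu/2+\zeta,\qquad\hbox{where}\quad\zeta\doteq(\xi\mathbf 1_F/G')\circ G^{-1}
\end{equation}
The function $\zeta$ vanishes outside $G(F)=(r_0,G(r_0))$, has integral $\mu$, and is at most $L\sup\xi$.

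By \eqref{Tdef}, the values of $T$ up to $r_0$ do not change if the input is stopped at $r_0$. For the stopped input $\hat Y_4$, the function $\hat Y_4\circ\varphi_0$ has derivative $\nu$ on $I_0$ and at most $\nu/2$ elsewhere. Lemma \ref{queue}(b) now gives (a).

In particular the queue is empty at $r_0$. By \eqref{outside}, its length afterwards never exceeds $\mu$, and after $G(r_0)$ it drains at rate at least $\nu/2$. This proves (b). Under the hypothesis of (c), we have $y_4\leq\nu$ after $r_0$, so no new queue forms.
\end{proof}

Part (a) says that the ramp queue equalizes the cost of pair 0 over its whole peak, whatever $\xi$ may be. It remains to make sure that pair 4 is willing to wait in that queue.

\begin{proposition}\label{family}
{\bf (A family of equilibria)} Let $(d,v)$ be regular and let $\xi:F\to[0,M]$ be measurable. Suppose that
\begin{equation}\label{absorb}
\varphi_4(T(s))~\leq~s\qquad\forall s\in\R
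\end{equation}
Then there is an equilibrium with cost $v$ in which pair 0 departs at rate $x$. With $X_i\doteq\int_{K_i}x$, its demands are
\begin{equation}\label{totals}
\begin{gathered}
Q_0=X_0,\qquad Q_1=c_1|I_1|-X_1,\qquad Q_2=\eps|I_2|+X_2,\\
Q_3=c_3|I_3|-\eps|K_3|-X_3,\qquad Q_4=\eps'|I_4|+\eps|K_4|+X_4
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{absorb} we have $s\leq T(s)\leq\varphi_4^{-1}(s)$, so the ramp queue is empty outside $I_4$. On $I_4$ we have $\eps'\leq y_4\leq c_4$. Lemma \ref{queue}(c) therefore shows that $T$ is a bi-Lipschitz bijection with $Z\circ T=Y_4$. Define the cumulative departures, in local time, by
\begin{equation}\label{Hdef}
H_0(s)=\int_{-\infty}^sx,\qquad H_i=Y_i\circ\varphi_i^{-1}\quad(i=1,2,3),\qquad H_4=Z\circ\varphi_4^{-1}
\end{equation}
Each rate $H_i'$ is at most $\Lambda/2$ and vanishes outside $I_i$. By {\bf (R2)}, all departures fall within the horizon.

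Lemma \ref{loading} of the Appendix shows that these departures have exactly one loading. In it, a traveler of pair $i$ who departs at local time $s$ arrives at $\varphi_i^{-1}(s)$ if $i\neq0$, and at $T(s)$ if $i=0$.

By \eqref{localcost} and \eqref{phidef}, departing at $s$ and arriving at $s'=\varphi_i^{-1}(s)$ costs
$$
\lambda_i+\max\big\{u_i,\,f_i(s'+\omega_i)\big\}
$$
This equals $v_i$ for $s\in I_i$ and is at least $v_i$ elsewhere, which settles pairs $1,\ldots,4$. For pair 0, Lemma \ref{ramp}(a) gives $T=\varphi_0^{-1}$ on $I_0$. Outside $I_0$ we have $T(s)\geq s=\varphi_0^{-1}(s)$, and the cost \eqref{localcost} increases with the arrival time by {\bf (F1)}. So pair 0 also satisfies Definition \ref{eqdef}.

Finally, $Q_0=\int x$ and $Q_i=\int y_i$ for $i\geq1$. Formulas \eqref{totals} follow from \eqref{ydef} and \eqref{y24}, because $\int_{I_i}z=\int_{K_i}y_2=\eps|K_i|+X_i$ for $i=3,4$.
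\end{proof}

\section{Robust indeterminacy of E-DUE}\label{secthick}

We now stagger the ends of the peaks, so that different parts of the flank affect different OD pairs.

\begin{theorem}\label{thick}
{\bf (The supply relation has interior)} Let $f\in\mathcal F_L$ with $f(0)=0$. For the ring network with the loading model of Section \ref{secdnl}, there exist a horizon $[t_0,t_f]$, data $d^*\in\mathcal D$ with $f_0=\cdots=f_4=f$, a neighborhood $\mathcal N$ of $d^*$ in $\mathcal D$, and a nonempty open set $\mathcal O\subset\R_{++}^5\times\R_{++}^5$ such that
$$
\mathcal O~\subset~\Sigma(d)\qquad\forall d\in\mathcal N
$$
Moreover, for every $d\in\mathcal N$ and $(Q,v)\in\mathcal O$, the equilibria with demand $Q$ and cost $v$ contain a convex set of infinite dimension.
\end{theorem}

\begin{proof}
(i)[\emph{The reference data}] Give every pair the penalty $f$ and use the reference geometry with any $\tau>0$, so that \eqref{reference} holds. We choose $\kappa$, $\Omega$ and the $u_i$, and then put $v_i^*=\lambda_i+u_i$.

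Take any $u_0>0$ and write $I_0=(\ell,r_0)$, where $\ell<0<r_0$. Choose $\kappa>0$ so large that $[\ell,r_0]+\kappa$ lies to the right of the zero set of $f$. The increasing bijection
\begin{equation}\label{gdef}
g(s)~=~s+f(s+\kappa)-f(\kappa)
\end{equation}
satisfies $g(\ell)<\ell$, $g(0)=0$ and $g(r_0)>r_0$. We may therefore pick $e$ with $0<g^{-1}(r_0)<e<r_0$. Set
$$
u_2~=~f(e+\kappa),\qquad\Omega~=~u_2-f(\kappa)~>~0
$$
Then $I_2$ contains $[\ell,e)$ and has right endpoint $r_2=e$, and $G=g$ on $I_2$. Consequently
$$
K_5~=~g^{-1}(I_0)~\Subset~(\ell,e)~\subset~I_0\cap I_2
$$
Choose $u_3>u_4>u_0$ so close to $u_0$ that $K_3\Subset I_2$. Choose $u_1>u_2$ so close to $u_2$ that $r_1<r_0$. Then {\bf (R1)} holds, and in addition
\begin{equation}\label{stagger}
r_5<r_4<r_3<r_2<r_1<r_0
\end{equation}
\begin{equation}\label{dominate}
u_4-f_4(s+\omega_4)~>~u_0-f_0(s)\qquad\hbox{on the closure of }I_0
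\end{equation}
Take any $\nu>0$ and $M>L^2\nu$, and complete the data by Remark \ref{complete}. This gives a horizon and a regular pair $(d^*,v^*)$. Regularity, \eqref{stagger} and \eqref{dominate} continue to hold on an open neighborhood $\mathcal U$ of $(d^*,v^*)$.

\medskip
(ii)[\emph{The attainable demands}] Let $(d,v)\in\mathcal U$ and $0\leq\xi\leq\nu/(2L)$. Lemma \ref{ramp}(c) gives $T=\varphi_0^{-1}$, and \eqref{dominate} gives $\varphi_4\leq\varphi_0$. Hence \eqref{absorb} holds, and Proposition \ref{family} yields an equilibrium with cost $v$.

By \eqref{stagger}, the intervals $J_j=(r_{j+1},r_j)$, $j=0,\ldots,4$, partition the flank up to their endpoints. The interval $J_j$ lies in $K_i$ if $j\geq i$ and is disjoint from $K_i$ if $j<i$. With $m_j=\int_{J_j}\xi$, we get $X_i=m^\circ+\sum_{j\geq i}m_j$. By \eqref{coremass} and \eqref{totals},
\begin{equation}\label{triangular}
Q_i~=~Q_i^\circ(d,v)+(-1)^i\sum_{j=i}^4m_j\qquad i=0,\ldots,4
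\end{equation}
where $Q^\circ$ is continuous and does not depend on $\xi$.

System \eqref{triangular} is triangular with diagonal entries $\pm1$. For each $Q$ it has a unique solution $m(d,Q,v)$, which is continuous in its arguments. It follows that $(Q,v)\in\Sigma(d)$ whenever $(d,v)\in\mathcal U$ and
\begin{equation}\label{massrange}
0~<~m_j(d,Q,v)~<~\frac{\nu|J_j|}{2L}\qquad j=0,\ldots,4
\end{equation}
These conditions define an open set of triples $(d,Q,v)$. It contains a point $(d^*,Q^*,v^*)$, obtained by taking each $m_j$ at the middle of its range, and $Q^*$ is strictly positive. The open set therefore contains a product $\mathcal N\times\mathcal O$ of the required kind.

\medskip
(iii)[\emph{The equilibria at a given point}] Fix $d\in\mathcal N$ and $(Q,v)\in\mathcal O$. Since the inequalities \eqref{massrange} are strict, the functions $\xi$ with $0\leq\xi\leq\nu/(2L)$ and $\int_{J_j}\xi=m_j$ form a convex set of infinite dimension. For these functions $Z=Y_4\circ\varphi_0$, so the departures \eqref{Hdef} are affine in $\xi$. They also determine $\xi$. This proves the last assertion.
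\end{proof}

\begin{remark}
For a numerical instance, let $f(s)=\max\{-s/2,\,2s\}$ and $L=3$. Take $\kappa=3$, $\Omega=2/3$ and $(u_0,\ldots,u_4)=(1,\,41/6,\,20/3,\,5/3,\,4/3)$. Then $I_0=(-2,\,1/2)$, $G(s)=3s$ on $[-3,\,1/3]$, and
$$
(r_5,\ldots,r_0)~=~\left(\tfrac16,\,\tfrac29,\,\tfrac5{18},\,\tfrac13,\,\tfrac5{12},\,\tfrac12\right)
$$
Up to the small term $\eps+3\eps'$, pair 0 departs at rate $6\nu$ on $(-2/3,-1/3)$ and at rate $\nu$ on $(-1/3,1/6)$. These departures occupy a third of the peak and equalize the cost on all of it. On $(1/6,1/2)$, any rate between $0$ and $\nu/6$ will do.
\end{remark}

\begin{corollary}\label{indet}
{\bf (Failure of generic determinacy)} Let $\mathcal N$ and $\mathcal O$ be as in Theorem \ref{thick}, and let $d\in\mathcal N$.
\begin{itemize}
\item[(a)] If $\Theta$ is continuous and its graph meets $\mathcal O$, then the set of E-DUE demand vectors has nonempty interior in $\R^5$.
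\item[(b)] If the demand is fixed at any $Q$ in the projection of $\mathcal O$, then the set of equilibrium cost vectors has nonempty interior in $\R^5$.
\end{itemize}
\end{corollary}

\begin{proof}
The sets $\{Q:(Q,\Theta[Q])\in\mathcal O\}$ and $\{v:(Q,v)\in\mathcal O\}$ are open and nonempty.
\end{proof}

The hypothesis of (a) is preserved by uniformly small changes in $\Theta$. It holds, for example, for separable linear demand with any negative slopes and an open set of intercepts. Note also that $\mathcal O$ does not depend on $d$. After a small change in a capacity, there are thus equilibria in which a given pair makes more trips than before, and others in which it makes fewer.

The perturbation that restores determinacy in Proposition \ref{finite} is a toll on each departure option. In continuous time, small Lipschitz tolls do not have this effect.

\begin{corollary}\label{tolls}
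{\bf (Time-dependent tolls)} Let $f(s)=\max\{-\beta s,\gamma s\}$ with $0<\beta<1$ and $\gamma>0$, let $L>\max\{1/(1-\beta),\,1+\gamma\}$, and take the data $d^*$ of Theorem \ref{thick}. There exist $\eta>0$ and a nonempty open set $\mathcal O'\subset\R^{10}$ with the following property. If a toll $\theta_i(t)$ is added to each $\Psi_i(t,h)$, and each $\theta_i:\R\to[-\eta,\eta]$ has Lipschitz constant at most $\eta$, then the supply relation contains $\mathcal O'$.
\end{corollary}

\begin{proof}
Let $\mathcal O'$ be a ball with closure in $\mathcal O$, let $(Q,v)\in\mathcal O'$, and let $\eta<1$. Define $t_i(s)$ as the solution $t$ of $t-\theta_i(t)=T_A+s+f(s)-v_i$, and put $\hat f_i=f+\theta_i\circ t_i$. Consider a traveler who departs at clock time $t$ and arrives at $T_A+s$. Her tolled cost minus $v_i$ equals
$$
\big[t_i(s)-\theta_i(t_i(s))\big]-\big[t-\theta_i(t)\big]
$$
This has the same sign as $t_i(s)-t=T_A+s-t+\hat f_i(s)-v_i$. So the tolled equilibria with cost $v$ are the untolled equilibria with penalties $\hat f_i-\hat f_i(0)$ and costs $v_i-\hat f_i(0)$.

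The function $\hat f_i-f$ is bounded by $\eta$ and has Lipschitz constant at most $\eta L/(1-\eta)$. For small $\eta$, independently of $(Q,v)$, the new penalties lie in $\mathcal F_L$, the new data lie in $\mathcal N$, and the new demand-cost pair lies in $\mathcal O$. Theorem \ref{thick} applies.
\end{proof}

\section{The size of the indeterminacy}\label{secsquare}

The set $\mathcal O$ in Theorem \ref{thick} may be small. For a single OD pair, however, the range of equilibrium demands and costs can be made as large as we please.

\begin{theorem}\label{square}
{\bf (Any demand at any cost)} Let $f\in\mathcal F_L$ with $f(0)=0$, and let $n\geq2$. For the ring network with the loading model of Section \ref{secdnl}, there exist a horizon, data $d^*$ with $f_0=\cdots=f_4=f$, a neighborhood $\mathcal N$ of $d^*$ in $\mathcal D$, and a compact box $\mathcal B\subset\R_{++}^4$ with nonempty interior, such that the following hold for every $d\in\mathcal N$.
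\begin{itemize}
\item[(a)] For every $(Q_0,v_0)\in[1/n,n]^2$ and $(v_1,\ldots,v_4)\in\mathcal B$, there are $Q_1,\ldots,Q_4$ with $(Q,v)\in\Sigma(d)$.
\item[(b)] Let $\Theta$ be continuous, let $\Theta_0$ depend only on $Q_0$, and let $(\Theta_1,\ldots,\Theta_4)$ take values in $\mathcal B$. Then every point $(Q_0,\Theta_0[Q_0])$ that lies in $[1/n,n]^2$ is the demand and cost of pair 0 in some E-DUE.
\end{itemize}
\end{theorem}

\begin{proof}
(i)[\emph{The reference data}] Give every pair the penalty $f$ and use the reference geometry with $\tau=1/(10n)$. Then $\lambda_0=1/(2n)$, so $0<u_0<n$ for every $v_0\in[1/n,n]$. Choose $w$, $\nu$, $D$ and $u_4$, in this order and independently of $v_0$, so that
\begin{equation}\label{choices}
I_0\Subset(-w,w),\qquad 2w\nu<\frac1n,\qquad D>n+\frac n\nu,\qquad u_4>D+\max_{s\in P}f_4(s+D+\omega_4)
\end{equation}
where $P\doteq[-w,\,Lw+2D]$. Take $u_3>u_4$. Then $0\in I_0\Subset I_4\Subset I_3$.

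Choose $\kappa>0$ so large that the closure of $I_3+\kappa$ lies to the right of the zero set of $f$. Choose $u_2$ so large that $I_3\Subset I_2$, take $u_1>u_2$, and set $\Omega=u_2-f(\kappa)>0$. On $I_2$ the map $G$ is again the function $g$ of \eqref{gdef}. Hence $G(s)-s$ has the sign of $s$ on the closure of $I_3$. It follows that $G^{-1}(I_3)\Subset I_3$ and $G^{-1}(I_0)\Subset I_0$, so {\bf (R1)} holds for every $v_0\in[1/n,n]$.

Since $G(0)=0$, we have $G(r_0)\leq Lr_0<Lw$. The length of the flank is positive and continuous in $v_0$, so it has a positive minimum on $[1/n,n]$. We can therefore choose $M>L^2\nu$ so that
\begin{equation}\label{choices2}
G(r_0)~<~Lw,\qquad M|F|~>~n
\end{equation}
for all these $v_0$. Complete the data by Remark \ref{complete}, with a horizon long enough for $v_0=n$.

Regularity, \eqref{choices} and \eqref{choices2} are open conditions on $(d,v)$. They hold on the compact set formed by $d^*$, the chosen $v_1,\ldots,v_4$, and all $v_0\in[1/n,n]$. So they hold on $\mathcal N\times[1/n,n]\times\mathcal B$ for some neighborhood $\mathcal N$ and some box $\mathcal B$.

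\medskip
(ii)[\emph{Proof of (a)}] Fix $(d,v)$ in this set and $Q_0\in[1/n,n]$. By \eqref{coremass} and \eqref{choices}, $0\leq m^\circ<1/n$. Let $\xi$ be the constant $(Q_0-m^\circ)/|F|$. It lies in $[0,M]$ by \eqref{choices2}, and it gives $X_0=Q_0$ and $\mu\leq n$.

We check \eqref{absorb}. Since $\varphi_0^{-1}(s)-s\leq u_0<n$, parts (a) and (b) of Lemma \ref{ramp} give $T(s)\leq s+D$ for all $s$, and $T(s)=s$ for $s\notin P$. So \eqref{absorb} holds outside $P$. For $s\in P$, the last inequality of \eqref{choices} gives
$$
\varphi_4(T(s))~\leq~\varphi_4(s+D)~\leq~s+D-u_4+f_4(s+D+\omega_4)~<~s
$$
Proposition \ref{family} now proves (a).

\medskip
(iii)[\emph{Proof of (b)}] Fix $Q_0$ and $v_0=\Theta_0[Q_0]$. In the equilibrium just constructed, $X_i=m^\circ+\xi\,|F\cap K_i|$. By \eqref{totals}, its demand vector $Q$ is a continuous function of $(v_1,\ldots,v_4)\in\mathcal B$. The map
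$$
(v_1,\ldots,v_4)~\longmapsto~\big(\Theta_1[Q],\ldots,\Theta_4[Q]\big)
$$
is continuous from $\mathcal B$ to itself, so it has a fixed point by Brouwer's theorem. At that point $v=\Theta[Q]$.
\end{proof}

\begin{remark}
A Vickrey bottleneck of capacity $\nu$ and free-flow time $\lambda_0$ serves $\nu|I_0|$ travelers at cost $v_0$. By \eqref{coremass}, this is nearly the number of departures in the core when $\eps$ and $\eps'$ are small relative to $\nu$. The core thus reproduces the classical supply curve, and the flank adds further trips at the same cost.
\end{remark}

\section{Conclusion}

Continuous-time dynamic user equilibrium is not generically determinate, with either elastic or fixed demand. On a small kinematic wave network without route choice, and on an open set of data, the equilibrium conditions leave all five demands and all five costs free to vary independently. The cause is that an interval of departure times can be mapped onto a longer one, which defeats the count of equations and unknowns. On such a network, a unique forecast requires a selection principle in addition to the equilibrium conditions.

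The scope of these results has limits. Our sets of data are open but special: four merges give nearly full right of way, two pairs of bottleneck capacities are nearly equal, and the other links are wide. We make no claim about how often calibrated networks fall in such sets. The construction uses priority merging, FIFO blocking at a diverge and a constant free-flow speed, although no queue ever reaches the entrance of its link. We do not know whether robust indeterminacy also occurs for strictly concave fundamental diagrams, or in networks of Vickrey queues with no interaction at the junctions.

\section{Appendix}

\begin{lemma}\label{queue}
Let $H:\R\to\R$ be bounded, nondecreasing and Lipschitz, and let it vanish near $-\infty$. Let $c$ be measurable and bounded between two positive constants.
\begin{itemize}
\item[(a)] There is exactly one Lipschitz function $Y$, vanishing near $-\infty$, such that $Y\leq H$, $Y'\leq c$, and $Y'=c$ on $\{Y<H\}$. We call it the output of the queue with input $H$ and service rate $c$. Its exit time function is $T(s)=\min\{s'\geq s:~Y(s')\geq H(s)\}$.
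\item[(b)] Let $\varphi$ be an increasing bi-Lipschitz bijection of $\R$ with $\varphi(s)\leq s$. If $(H\circ\varphi)'\leq c$, with equality on $\{s:\varphi(s)<s\}$, then $Y=H\circ\varphi$ and $T=\varphi^{-1}$. In particular, there is no delay if $H'\leq c$.
\item[(c)] If $c$ is a constant $\nu$, then $Y\circ T=H$ and $T(s)=s+q(s)/\nu$, where
$$
q(s)~=~H(s)-Y(s)~=~\max_{r\leq s}\int_r^s(H'-\nu)
$$
Moreover, $T'=H'/\nu$ on $\{q>0\}$ and $T'=1$ on $\{q=0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Y(s)=\min_{r\leq s}\{H(r)+\int_r^sc\}$. Then $Y\leq H$, and $Y-\int_0^{\cdot}c$ is the running minimum of $H-\int_0^{\cdot}c$. This running minimum is Lipschitz and nonincreasing, and it is locally constant where $Y<H$. So $Y$ has the stated properties. It is nondecreasing because $Y'=H'$ almost everywhere on $\{Y=H\}$. If $Y_1$ and $Y_2$ are two solutions, then $Y_1'=c\geq Y_2'$ on $\{Y_1<Y_2\}$. Hence $(Y_2-Y_1)^+$ is nonincreasing, and it therefore vanishes. By symmetry $Y_1=Y_2$.

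(b) The function $H\circ\varphi$ has the properties in (a), so it is the output. Put $s'=\varphi^{-1}(s)\geq s$. Then $Y(s')=H(s)$. If $s'>s$, then $\varphi$ is below the identity near $s'$, so $Y$ is strictly increasing there and $Y<H(s)$ before $s'$. In either case $T(s)=s'$.

(c) The formula for $q$ follows from the one for $Y$. After time $s$, the output grows at rate $\nu$ until it reaches $H(s)$, which gives the formulas for $T$ and $Y\circ T$. Finally, $q'=H'-\nu$ on $\{q>0\}$, and $q'=0$ almost everywhere on $\{q=0\}$.
\end{proof}

\begin{lemma}\label{loading}
Under the hypotheses of Proposition \ref{family}, the departures \eqref{Hdef} have exactly one loading. In local time, the map from departure to arrival is $T$ for pair 0 and $\varphi_i^{-1}$ for pairs $i=1,\ldots,4$.
\end{lemma}

\begin{proof}
Steps (i) to (iv) determine all the counts of an arbitrary loading. Step (v) checks that these counts form a loading.

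\medskip
(i)[\emph{Every receiving flow equals the capacity}] A link is used by at most two pairs, each departing at rate at most $\Lambda/2$. It therefore carries at most $\Lambda(t_f-t_0)$ vehicles in total. By {\bf (R4)}, the second inequality of \eqref{ltm} is strict on every wide link, so $R_a=C_a>\Lambda$ there. By Lemma \ref{queue}(b), no queue forms at an origin.

On the exit links, $V_a'=S_a$ by the destination rule. The same holds on the shared links of sites $1,\ldots,4$, by the diverge rule: their outflow is at most $c_k<\Lambda$, and both outgoing links are wide. Each of these links thus acts as a queue with service rate $C_a$ and input rate at most $C_a$. Hence $V_a(t)=U_a(t-\tau_a)$ on all of them, and in particular on the five narrow links.

Suppose the second inequality of \eqref{ltm} is an equality on a narrow link at time $t$. Then $U_a$ has slope $C_a$ throughout $[t-\tau_a-\sigma_a,\,t]$. For almost every such $t$, this gives $R_a(t)=U_a'(t-\tau_a-\sigma_a)=C_a$. So $R_a=C_a$ almost everywhere on every link.

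\medskip
(ii)[\emph{One merge}] Consider site $k\leq4$, and suppose that pair $k-1$ reaches the merge at a rate $p\leq\pi_kc_k$. Both incoming links are wide, so an incoming link with a queue has $V_a'\leq c_k<S_a$, and the merge rule applies to it. While pair $k-1$ has a queue, it therefore discharges at rate at least $\pi_kc_k\geq p$. Its queue cannot grow, so it has none and passes at rate $p$. Pair $k$ then discharges at rate at most $c_k-p$, with equality while it has a queue. Its link acts as the queue of Lemma \ref{queue} with service rate $c_k-p\geq(1-\pi_k)c_k$.

\medskip
(iii)[\emph{Sites 1, 3, 2 and 4}] We apply step (ii) in this order. In each case the bound on $p$ follows from {\bf (R3)}.

At site 1 we have $p=x$. The function $H_1\circ\varphi_1=Y_1$ has derivative at most $c_1-x$, with equality on $I_1$. By Lemma \ref{queue}(b), pair 1 has output $Y_1$ and exit time function $\varphi_1^{-1}$.

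At site 3, the count of pair 2 in the local time of pair 3 is $H_2(s-\Omega)=Y_2(G^{-1}(s))$, so $p=z$. In the same way, pair 3 has output $Y_3$ and exit time function $\varphi_3^{-1}$.

At site 2 we have $p=y_1$. Pair 2 was not delayed at site 3, so its input is $H_2$. Its output is $Y_2$, and its exit time function is $\varphi_2^{-1}$.

At site 4 we have $p=y_3$. The map $\chi=\varphi_4\circ T$ is bi-Lipschitz and equals the identity outside $I_4$. It satisfies $\chi(s)\leq s$ by \eqref{absorb}. Also $H_4\circ\chi=Z\circ T=Y_4$, whose derivative is at most $c_4-y_3$, with equality on $I_4$. So pair 4 has output $Y_4$ and exit time function $\chi^{-1}$.

\medskip
(iv)[\emph{Site 5}] Pairs 0 and 4 reach the merge at the total rate $x+y_4\leq M+c_4<\Lambda$. If an incoming link has a queue, then either it discharges at its own capacity or the shared link takes its full capacity. In both cases the total discharge exceeds $\Lambda$. The sum of the two queues cannot grow, so neither forms.

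At the diverge, the arriving counts are $H_0$ and $Y_4$. By Lemma \ref{ramp}(a), $y_4\geq\nu/L$ on $I_0$, while $x\leq M\mathbf 1_{I_0}$. Thus $x\leq(LM/\nu)\,y_4$ everywhere. It follows that $H_0=\Gamma\circ Y_4$ for a nondecreasing function $\Gamma$ with Lipschitz constant $LM/\nu$.

Let $Z_0$ and $Z_4$ count the vehicles of the two pairs that have left the shared link. By FIFO, $Z_0=\Gamma\circ Z_4$. The ramp imposes $Z_4'\leq\nu$, so $Z_0'+Z_4'\leq LM+\nu<\Lambda$. Neither the shared link nor the exit link of pair 0 can then run at capacity. The diverge rule therefore gives $Z_4'=\nu$ whenever the shared link has a queue.

Since $y\mapsto y+\Gamma(y)$ is strictly increasing, the link has a queue exactly when $Z_4<Y_4$. By Lemma \ref{queue}(a), $Z_4=Z$. For the same reason, the total exit count reaches $H_0(s)+Y_4(s)$ exactly when $Z$ reaches $Y_4(s)$. So both pairs have exit time function $T$ on this link.

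Pair 0 is delayed only here, and each pair $i=1,2,3$ only at site $i$. The map for pair 4 is $T\circ\chi^{-1}=\varphi_4^{-1}$. This gives the stated arrival times.

\medskip
(v)[\emph{Existence}] The counts found above satisfy conservation, FIFO, \eqref{ltm}, the capacity bounds and the rules for origins and destinations. Where a link has no queue, $V_a'=S_a$ almost everywhere, so the merge and diverge rules concern only links with a queue. At the merge of site $k\leq4$, a queued pair $k$ fills the shared link and provides $c_k-p\geq(1-\pi_k)c_k$, which is at least its share. At the diverge of site 5, the ramp takes its full receiving flow whenever there is a queue. No other link has a queue. The counts therefore form a loading.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnott et al.(1993)]{ADL} Arnott, R., de Palma, A., Lindsey, R., 1993. A structural model of peak-period congestion: A traffic bottleneck with elastic demand. American Economic Review 83, 161--179.

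\bibitem[Bressan and Han(2011)]{BH} Bressan, A., Han, K., 2011. Optima and equilibria for a model of traffic flow. SIAM Journal on Mathematical Analysis 43, 2384--2417.

\bibitem[Bressan et al.(2026)]{BHM} Bressan, A., Harmon, D.L., Marconi, E., 2026. On the Nash equilibrium for a model of traffic flow. arXiv:2610.35772.

\bibitem[Cominetti et al.(2015)]{CCL} Cominetti, R., Correa, J., Larr\'e, O., 2015. Dynamic equilibria in fluid queueing networks. Operations Research 63, 21--34.

\bibitem[Daganzo(1985)]{Daganzo85} Daganzo, C.F., 1985. The uniqueness of a time-dependent equilibrium distribution of arrivals at a single bottleneck. Transportation Science 19, 29--37.

\bibitem[Daganzo(1995)]{Daganzo95} Daganzo, C.F., 1995. The cell transmission model, part II: Network traffic. Transportation Research Part B 29, 79--93.

\bibitem[Daganzo(1998)]{Daganzo98} Daganzo, C.F., 1998. Queue spillovers in transportation networks with a route choice. Transportation Science 32, 3--11.

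\bibitem[Debreu(1970)]{Debreu} Debreu, G., 1970. Economies with a finite set of equilibria. Econometrica 38, 387--392.

\bibitem[Evans and Gariepy(1992)]{EG} Evans, L.C., Gariepy, R.F., 1992. Measure Theory and Fine Properties of Functions. CRC Press.

\bibitem[Friesz et al.(1993)]{Friesz1993} Friesz, T.L., Bernstein, D., Smith, T.E., Tobin, R.L., Wie, B.W., 1993. A variational inequality formulation of the dynamic network user equilibrium problem. Operations Research 41, 179--191.

\bibitem[Han et al.(2013)]{HFY} Han, K., Friesz, T.L., Yao, T., 2013. An infinite-dimensional variational inequality formulation and existence result for dynamic user equilibrium with elastic demands. arXiv:1305.1276.

\bibitem[Han et al.(2015)]{HFSL} Han, K., Friesz, T.L., Szeto, W.Y., Liu, H., 2015. Elastic demand dynamic network user equilibrium: Formulation, existence and computation. Transportation Research Part B 81, 183--209.

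\bibitem[Han et al.(2018)]{HEF} Han, K., Eve, G., Friesz, T.L., 2018. Computing dynamic user equilibria on large-scale networks: From theory to software implementation. arXiv:1810.00777.

\bibitem[Iryo(2011)]{Iryo} Iryo, T., 2011. Multiple equilibria in a dynamic traffic network. Transportation Research Part B 45, 867--879.

\bibitem[Kehoe and Levine(1985)]{KL} Kehoe, T.J., Levine, D.K., 1985. Comparative statics and perfect foresight in infinite horizon economies. Econometrica 53, 433--453.

\bibitem[Kuczma et al.(1990)]{KCG} Kuczma, M., Choczewski, B., Ger, R., 1990. Iterative Functional Equations. Cambridge University Press.

\bibitem[Lago and Daganzo(2007)]{LD} Lago, A., Daganzo, C.F., 2007. Spillovers, merging traffic and the morning commute. Transportation Research Part B 41, 670--683.

\bibitem[Lindsey(2004)]{Lindsey} Lindsey, R., 2004. Existence, uniqueness, and trip cost function properties of user equilibrium in the bottleneck model with multiple user classes. Transportation Science 38, 293--314.

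\bibitem[Mas-Colell(1991)]{MasColell} Mas-Colell, A., 1991. Indeterminacy in incomplete market economies. Economic Theory 1, 45--61.

\bibitem[Milchtaich(2000)]{Milchtaich} Milchtaich, I., 2000. Generic uniqueness of equilibrium in large crowding games. Mathematics of Operations Research 25, 349--364.

\bibitem[Mounce and Smith(2007)]{MS} Mounce, R., Smith, M., 2007. Uniqueness of equilibrium in steady state and dynamic traffic networks. In: Transportation and Traffic Theory 2007. Elsevier, 281--299.

\bibitem[Newell(1993)]{Newell} Newell, G.F., 1993. A simplified theory of kinematic waves in highway traffic, parts I--III. Transportation Research Part B 27, 281--313.

\bibitem[Olver et al.(2021)]{OSV} Olver, N., Sering, L., Vargas Koch, L., 2021. Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.

\bibitem[Szeto and Lo(2004)]{SL} Szeto, W.Y., Lo, H.K., 2004. A cell-based simultaneous route and departure time choice model with elastic demand. Transportation Research Part B 38, 593--612.

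\bibitem[Tobin and Friesz(1988)]{TF} Tobin, R.L., Friesz, T.L., 1988. Sensitivity analysis for equilibrium network flow. Transportation Science 22, 242--250.

\bibitem[Vickrey(1969)]{Vickrey} Vickrey, W.S., 1969. Congestion theory and transport investment. American Economic Review 59, 251--260.

\bibitem[Yperman et al.(2005)]{YLI} Yperman, I., Logghe, S., Immers, B., 2005. The link transmission model: An efficient implementation of the kinematic wave theory in traffic networks. In: Proceedings of the 10th EWGT Meeting, Poznan.

\end{thebibliography}

\end{document}
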